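# The Exact Price of Attention in Trellis Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Kolter and Koltun showed that a recurrent network truncated to horizon $M$ is a trellis network of depth about $M$, and asked how trellis networks relate to self-attention. We answer with matching upper and lower bounds. On sequences of length $M$, every causal Transformer with $L\le M$ layers and width $d$ is exactly a trellis network of depth $2M$ and width $O(Ld)$. More generally, the product of the width and the depth in excess of $M$ is $\Theta(LdM)$ in the worst case, which is the size of the key–value cache. Truncating a Transformer of three or more layers to a sliding window raises the necessary width times depth to $\Theta(LdM^2)$. The lower bounds are unconditional, allow arbitrary piecewise analytic activations, and exceed the information in the input. They come from the transcendence degree of a few derivatives of the output. They concern exact computation, and we prove weaker counterparts at finite precision.

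## 1 Introduction

How much convolution does it take to do what attention does? A trellis network (Bai et al., 2019a) is a causal convolutional network that applies one cell at every position and in every layer. It absorbs recurrence cheaply. An RNN with $L$ layers of width $d$, restarted on every window of $M$ inputs, is a trellis network of width $Ld$ and depth $M+L-1$. Almost all of that depth is needed just to reach the oldest input. Bai et al. proposed extending the connection to Transformers, which would bring the three main families of sequence models into one framework.

In this paper, we make that connection and determine its cost.

| Model ($L$ layers, width $d$) | Cost as a trellis network | Source |
|---|---|---|
| RNN on every window of length $M$ | width $Ld$, depth $M+L-1$ | Bai et al. (2019a) |
| Transformer on length $M$, $L\ge2$ | width $\Theta(LdM/s)$ at depth $M+s$ | Theorem 1 |
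| Transformer on every window of length $M$, $L\ge3$ | width $\times$ depth $=\Theta(LdM^2)$ | Theorem 2 |

The new entries are worst-case bounds for $L\le M/2$ and $L\le s\le LM$. Attention therefore fits into a trellis of linear depth, but the theorem for RNNs cannot be carried over as it stands. The extra depth must pay for the entire key–value cache, and truncation costs another factor of $M$.

The constructions are elementary, and our main contribution is their optimality. A window contains only $dM$ numbers, so counting the information that crosses a cut can give neither the factor $L$ nor the second factor $M$. We count algebraically independent functions instead. The low-order derivatives of a Transformer's output determine most of its attention weights, and we show that these weights are independent. One activation, whatever it computes, adds only a constant number of independent functions to those derivatives. To locate the cost within the trellis, we show that independence persists when every function that ignores the first token, and every function that ignores the last, is available for free.

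The method also gives lower bounds for almost all Transformer weights (Theorem 3), a strict depth hierarchy, and a quadratic gap between causal and bidirectional trellis networks (Theorem 4).

## 2 Background

Linear attention is an RNN (Katharopoulos et al., 2020), and softmax attention is an RNN with a growing state (Oren et al., 2024). Bai et al. (2019b) treat trellis networks and Transformers as two instances of weight-tied, input-injected iteration, without simulating one by the other. Our constructions accumulate attention block by block, as in Rabe and Staats (2021), Dao et al. (2022) and Liu et al. (2024). They use a skewed schedule that is classical for trellis automata (Choffrut and Čulík, 1984).

Unconditional limits on causal models usually rest on communication complexity (Chen et al., 2025; Haris and Onak, 2025; Kozachinskiy et al., 2026). Quadratic lower bounds for attention are known under the Strong Exponential Time Hypothesis (Keles et al., 2023; Alman and Song, 2023), and Saha et al. (2026) study their accumulation over heads and layers.

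Transcendence degree is a classical tool in algebraic complexity (Bürgisser et al., 1997, Chapter 5). Counting derivatives to rule out superpositions of analytic functions goes back to Hilbert and to Ostrowski (1920). Lemma 2 below is a standard case of the Kolchin–Ostrowski theorem (Kolchin, 1968). The observation that the two ends of an input meet in few cells of a trellis is due to Terrier (1995, 1996). We combine these ideas and apply them to attention.

## 3 Trellis Networks and Transformers

**Programs.** A *program* is a straight-line computation over the reals that uses constants, arithmetic operations and *activations*. It never divides by zero. An activation is any function $\mathbb R\to\mathbb R$ that is analytic outside a locally finite set. Examples are $\exp$, $\tanh$, ReLU and GELU.

**Trellis networks.** A trellis network of width $q$ and depth $D$ computes
$$z_t^{(i)}=F\big(x_{t-1},x_t,z_{t-1}^{(i-1)},z_t^{(i-1)}\big)\in\mathbb R^q,\qquad 1\le i\le D,$$
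with $x_0=0$ and $z_t^{(0)}=z_0^{(i)}=0$. Its output at position $t$ is a fixed set of channels of $z_t^{(D)}$. The *cell* $F$ is a program with at most $q$ activations. Up to a constant factor in $q$, this includes the dense kernel and LSTM gating of Bai et al. We do not charge for arithmetic, which only strengthens the lower bounds.

By induction, the cell at position $t$ and layer $i$ depends only on $x_{t-i},\dots,x_t$.

**Transformers.** A causal Transformer of width $d$ starts from $h_t^{0}=x_t\in\mathbb R^d$. Positional embeddings are part of $x_t$. Layer $\ell$ computes $(Q_t,K_t,V_t)=\phi_\ell(h_t^{\ell-1})$ and splits these vectors among $H\le d$ heads. Each head returns
$$o_t=\frac{\sum_{j\le t}\exp\langle Q_t,K_j\rangle\,V_j}{\sum_{j\le t}\exp\langle Q_t,K_j\rangle}. \tag{1}$$
The heads are concatenated, and $h_t^\ell=g_\ell(h_t^{\ell-1},o_t)$. The output is $h_t^L$.

The programs $\phi_\ell,g_\ell$ are defined on all inputs, contain $O(d)$ activations, and vary with $\ell$ only in their constants. This covers projections, residual connections, normalization and feed-forward blocks.

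## 4 Counting Independent Functions

### 4.1 What a Network Can Generate

Regard a network on inputs of a fixed length as one program. There is an open box $U$ of inputs on which every intermediate value is analytic. To find it, go through the activations in order. If an activation's argument is constant on the current box, replace the activation by a constant. Otherwise, shrink the box so that the argument avoids the activation's exceptional set.

We work in the field of quotients of analytic functions on $U$. A *base field* is a subfield $\mathcal K$ that contains the real polynomials and is closed under partial derivatives. It represents what the network gets for free.

**Lemma 1.** *Suppose all but $N$ activations of a program have outputs in a base field $\mathcal K$. Then the partial derivatives of order at most $r$ of all its values have transcendence degree at most $(r+1)N$ over $\mathcal K$.*

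*Proof.* Let the exceptional activations be $\sigma_1(f_1),\dots,\sigma_N(f_N)$. Let $\mathcal K_j$ be generated over $\mathcal K$ by the $(j+1)N$ functions $\sigma_m^{(i)}(f_m)$ with $i\le j$. Every value lies in $\mathcal K_0$. By induction along the program, its first derivatives lie in $\mathcal K_1$. The identity
$$\partial\big[\sigma_m^{(i)}(f_m)\big]=\sigma_m^{(i+1)}(f_m)\,\partial f_m$$
then gives $\partial\mathcal K_j\subseteq\mathcal K_{j+1}$. So all the derivatives in question lie in $\mathcal K_r$. ∎

The same proof applies when the whole cell is an arbitrary analytic map. We then adjoin its partial derivatives of order at most $r$, of which there are at most $q(2q+2d+1)^r$ per cell. The lower bounds of Section 5 therefore also hold for such cells, with this quantity in place of $q$. For fixed $q$ and $d$, their dependence on $L$ and $M$ is unchanged.

**Lemma 2.** *Let $P_1,\dots,P_N$ be polynomials and let $\mathcal K$ be a base field. Suppose $e^P\notin\mathcal K$ for every nontrivial integer combination $P$ of the $P_i$. Then $e^{P_1},\dots,e^{P_N}$ are algebraically independent over $\mathcal K$.*

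*Proof.* Otherwise, take a shortest relation $\sum_m c_me^{R_m}=0$ with nonzero $c_m\in\mathcal K$, where the $R_m$ are integer combinations with distinct coefficient vectors. It has at least two terms. Divide by the first term, so that $c_1=1$ and $R_1=0$.

Any partial derivative gives a shorter relation, whose coefficients $\partial c_m+c_m\partial R_m$ must therefore vanish. Hence $c_2e^{R_2}$ is a nonzero constant. This puts $e^{R_2}$ in $\mathcal K$, a contradiction. ∎

For a set $\mathcal B$ of input variables, let $\mathcal K_{\mathcal B}$ be the base field generated by those variables and by all analytic functions that do not depend on them. Then
$$e^P\notin\mathcal K_{\mathcal B}\quad\text{whenever the polynomial $P$ depends on a variable in }\mathcal B. \tag{2}$$
Indeed, freezing all other variables at generic values would otherwise make the exponential of a nonconstant univariate polynomial a rational function.

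### 4.2 What Attention Generates

We use one family of Transformers throughout. Token $t$ has input coordinates $\alpha_t,\beta_t,u_t$ and $k_t^\eta,w_t^\eta$ for $1\le\eta\le H$. There are two work channels $y_t,S_t$, and $H$ more that receive the outputs of the heads. The width is $d=3H+5$. We consider only inputs whose work channels are zero.

**Definition 1.** The Transformer $\rho_n$ has $n+1$ layers.

1. The first layer averages $\alpha$ with uniform attention, and sets $y_t$ to $\beta_t$ times this average.
2. In each of the next $n$ layers, head $\eta$ has query $y_t$, keys $k_j^\eta$ and values $w_j^\eta$. The layer then updates $S_t\leftarrow S_t+\sum_\eta(o_t^\eta)^2$ and $y_t\leftarrow\beta_ty_t$.

The Transformer $\rho_n^+$ has one further layer, whose head has query $1$, keys $u_j$ and values $S_j$.

Run $\rho_n$ on the window $x_a,\dots,x_t$, and let $\bar\alpha_{a,t}$ be the mean of $\alpha_a,\dots,\alpha_t$. In layer $\ell+1$, head $\eta$ at position $t$ has attention weights
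$$p^{\eta,\ell}_{a,t}(j)\ \propto\ \exp\big(\bar\alpha_{a,t}\,\beta_t^{\ell}\,k_j^\eta\big),\qquad a\le j\le t.$$
The final value of channel $S$ at position $t$ is
$$S_{a,t}=\sum_{\eta=1}^H\sum_{\ell=1}^n\Big(\sum_{j=a}^t p^{\eta,\ell}_{a,t}(j)\,w_j^\eta\Big)^2 .$$

For inputs of length $M$ we need one more base field. Let $\mathcal K_{\rm ends}$ be generated by all analytic functions that do not depend on $\alpha_1$, together with all that do not depend on $\beta_M$.

**Lemma 3.** *Let $\mathcal W$ be a set of windows $(a,t)$ with $t-a\ge n$. Assume one of the following:*

*(i) $\mathcal K=\mathcal K_{\mathcal B}$, where $\mathcal B$ contains $\beta_t$ for every $(a,t)\in\mathcal W$;*

*(ii) $\mathcal K=\mathcal K_{\rm ends}$ and $\mathcal W=\{(1,M)\}$.*

*Then the second derivatives in $w$ of the functions $S_{a,t}$, for $(a,t)\in\mathcal W$, have transcendence degree over $\mathcal K$ at least*
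$$Hn\sum_{(a,t)\in\mathcal W}(t-a-n).$$

*Proof.* **The attention weights are independent.** For $a\le j<t$, the ratio $p^{\eta,\ell}_{a,t}(j)/p^{\eta,\ell}_{a,t}(t)$ is the exponential of
$$\bar\alpha_{a,t}\,\beta_t^\ell\,(k_j^\eta-k_t^\eta). \tag{3}$$
These polynomials are linearly independent. In a vanishing combination, the monomial $\beta_t^\ell$ isolates $t$ and $\ell$. The variable $k_j^\eta$ with $j<t$ then isolates $j$ and $\eta$. Finally, for fixed $t$, the forms $\bar\alpha_{a,t}$ are triangular in $\alpha$ and hence independent.

Let $P$ be a nontrivial integer combination of the polynomials (3). In case (i), $P$ depends on a variable in $\mathcal B$, so $e^P\notin\mathcal K$ by (2).

In case (ii), $P=\bar\alpha_{1,M}\,R$, where $R$ is a nonzero polynomial in $\beta_M$ and the keys that is divisible by $\beta_M$. Suppose $e^P\in\mathcal K_{\rm ends}$. Then
$$e^P=\frac{\sum_i f_ig_i}{\sum_i \tilde f_i\tilde g_i},$$
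where the sums are finite, the analytic functions $f_i,\tilde f_i$ do not depend on $\beta_M$, and the analytic functions $g_i,\tilde g_i$ do not depend on $\alpha_1$.

Freeze all variables except $\alpha_1$ and $\beta_M$, choosing values at which $R$ is nonconstant and the denominator is not identically zero. For all but countably many values of $\alpha_1$ in its interval, the denominator is a nonzero function of $\beta_M$. For each such value, the function $\beta_M\mapsto\exp(\bar\alpha_{1,M}R)$ lies in the field generated over $\mathbb R$ by the $g_i$ and $\tilde g_i$. This field has finite transcendence degree and is the same for every value of $\alpha_1$.

However, we can choose arbitrarily many such values for which the numbers $\bar\alpha_{1,M}$ are linearly independent over $\mathbb Q$. By Lemma 2 over $\mathbb R(\beta_M)$, the corresponding exponentials are algebraically independent. This contradiction shows that $e^P\notin\mathcal K_{\rm ends}$.

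In both cases, Lemma 2 now shows that all the ratios are algebraically independent over $\mathcal K$. There are $Hn\sum_{\mathcal W}(t-a)$ of them.

**The derivatives determine most of the weights.** Fix a window and a head. Let $A$ be the $(t-a+1)\times n$ matrix whose columns are the vectors $p_{a,t}^{\eta,\ell}$. The Hessian of $S_{a,t}$ in $w^\eta$ is $2AA^\top$.

Let $A_0$ consist of the first $n$ rows of $A$. After its columns are rescaled, its entries are distinct ratios of the kind above, so $A_0$ is invertible. The first $n$ columns of $AA^\top$ form the matrix $AA_0^\top$. Thus $A$ is a rational function of the Hessian and the $n^2$ entries of $A_0$.

Adjoining $Hn^2|\mathcal W|$ elements to the Hessians therefore produces all the ratios. Subtracting this number from the number of ratios proves the lemma. ∎

## 5 TrellisNet and Transformer

### 5.1 Transformers as Trellis Networks

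**Theorem 1.**

*(a) Let $s\ge L$. Every Transformer with $L$ layers and width $d$ is computed exactly, on all sequences of length at most $M$, by a trellis network of depth $M+s$ and width $O(d+LdM/s)$.*

*(b) Let $2\le L<M$ and $s\ge0$. If a trellis network of width $q$ and depth $M+s$ computes the $L$-layer Transformer $\rho_{L-1}$ on sequences of length $M$, then*
$$q\,(s+2)\ \ge\ \tfrac13\,H(L-1)(M-L).$$

Since $d=3H+5$ in (b), the two parts match up to a constant when $L\le M/2$ and $L\le s\le LM$. At width $O(d)$, the necessary depth is $\Theta(LM)$. At depth $2M$, the necessary width is $\Theta(Ld)$. At depth $M+L-1$, which suffices for RNNs, the width must be $\Omega(dM)$.

*Proof of Theorem 1.* (a) Put $J=\lfloor s/L\rfloor$ and $B=\lceil M/J\rceil$. Block $j$ consists of the positions $(j-1)B<t\le jB$, for $1\le j\le J$.

Two channels provide control. The first adds one to its own previous value and so holds the layer index $i$. The second adds one to the previous value of its left neighbor and so holds $\min(t,i)$. Their difference is the *step* $\tau=\max(i-t,0)$. When $\tau\ge1$, the cell knows $t$. Its left input then comes from position $t-1$ at step $\tau$, and its other input comes from position $t$ at step $\tau-1$.

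The remaining channels hold:

- a state $h\in\mathbb R^d$;
- the numerator and denominator of (1) for each head;
- a packet of $B$ slots, each containing a flag, a key and a value.

At step $0$ the cell sets $h=x_t$ and clears the accumulators and the packet. At step $\tau=(\ell-1)J+j$, with $1\le\ell\le L$ and $1\le j\le J$, it does the following.

1. It copies the packet from the left and computes $(Q_t,K_t,V_t)=\phi_\ell(h)$.
2. If $t$ is in block $j$, it writes $(1,K_t,V_t)$ into slot $t-(j-1)B$.
3. For every slot and head, it adds the corresponding terms of (1), multiplied by the flag, to the accumulators.
4. If $j=J$, it forms $o_t$, replaces $h$ by $g_\ell(h,o_t)$, and clears the accumulators.

After step $LJ$ it keeps $h$ unchanged.

Assume inductively that every position holds $h_t^{\ell-1}$ when its $\ell$-th pass begins. By induction on $t$, the packet at step $(\ell-1)J+j$ contains exactly the keys and values of the positions in block $j$ that are at most $t$. During the pass, position $t$ therefore adds every term of (1) once, and it ends with $h_t^\ell$. It finishes the last pass at layer $t+LJ\le M+s$.

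It remains to express these instructions as one program. Every case distinction, and the choice of constants in $\phi_\ell$ and $g_\ell$, depends only on the two counters. The counters range over a finite set, so each such quantity is a polynomial in them. Branches are selected by multiplication with $0$ or $1$. In idle steps we use the constants of the first layer. When instruction 4 is not selected, we add $1$ to its nonnegative denominators, so all divisions are defined.

The cell has $O(Bd)$ channels, $BH$ exponentials and $O(d)$ other activations. Since $B\le1+2LM/s$, the width is as claimed.

(b) Cells at positions before $M$ do not depend on $\beta_M$. Cells at position $M$ in layers $i\le M-2$ do not depend on $\alpha_1$. All values inside these cells belong to $\mathcal K_{\rm ends}$.

Only the $s+2$ cells at position $M$ in layers $M-1,\dots,M+s$ remain. By Lemma 1, the second derivatives of the output have transcendence degree at most $3q(s+2)$ over $\mathcal K_{\rm ends}$. By Lemma 3(ii) with $n=L-1$, this degree is at least $H(L-1)(M-L)$. ∎

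Part (b) does not use weight tying. With dilations or any other causal wiring, the same proof treats all $D$ cells at position $M$ as exceptional and gives $qD\ge\frac13H(L-1)(M-L)$. Dilations can shorten the path from the first token, but they cannot reduce the product of width and depth below the order of $LdM$.

### 5.2 Truncated Transformers

The theorem of Bai et al. concerns a model that is restarted on every window. We now make the same definition for attention.

**Definition 2.** For a Transformer $\rho$, the *$M$-truncation* $\rho^M$ outputs at position $t$ the last output of $\rho$ on $x_{\max(1,t-M+1)},\dots,x_t$.

This is sliding-window evaluation with stride one. It differs from masking each layer to a window, since every hidden state now depends on where the window starts.

**Theorem 2.**

*(a) The $M$-truncation of every Transformer with $L$ layers and width $d$ is computed exactly, on sequences of all lengths, by a trellis network of width $O(dM)$ and depth $LM+1$.*

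*(b) Let $3\le L<M$. If a trellis network of width $q$ and depth $D$ computes the $M$-truncation of the $L$-layer Transformer $\rho^+_{L-2}$ on sequences of length $2M$, then*
$$qD\ \ge\ \tfrac1{16}\,H(L-2)(M-L)^2 .$$

The $M$ overlapping runs of an RNN fit into a trellis whose size is linear in $M$. For attention, no choice of cell achieves this.

*Proof of Theorem 2.* (a) Use a layer counter and $M$ groups of $O(d)$ channels. Group $m$ at position $t$ represents the run that started at $\max(1,t-m+1)$. It holds a state, accumulators and one slot. The first layer writes $x_t$ into every state.

Each Transformer layer takes $M$ steps, numbered $j=0,\dots,M-1$. At step $0$, each group puts its own key and value in its slot, with flag $1$. At later steps, group $m$ at position $t$ copies the slot of group $m-1$ at position $t-1$. It takes an empty slot if $m=1$ or $t=1$.

At step $j$, the slot is therefore empty if $j\ge\min(m,t)$. Otherwise it contains the key and value of group $m-j$ at position $t-j$, which belongs to the same run. Accumulating as in Theorem 1 evaluates (1) for every run, and the last step applies $g_\ell$. Group $M$ holds the output.

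(b) Let $\mathcal B$ consist of all the variables $\beta_t$. For $1\le a\le M$, one output at position $a+M-1$ is
$$Y_a=\frac1{Z_a}\sum_{t=a}^{a+M-1}e^{u_t}S_{a,t},\qquad Z_a=\sum_{t=a}^{a+M-1}e^{u_t}.$$
The functions $S_{a,t}$ do not depend on $u$, so
$$S_{a,t}=e^{-u_t}\,\partial_{u_t}(Z_aY_a).$$
Both $e^{u_t}$ and $Z_a$ lie in $\mathcal K_{\mathcal B}$. Hence the second derivatives of $S_{a,t}$ lie in the field generated over $\mathcal K_{\mathcal B}$ by the derivatives of $Y_a$ of order at most three.

Apply Lemma 3(i) with $n=L-2$ to all windows with $1\le a\le M$ and $n\le t-a\le M-1$. The derivatives of the outputs of order at most three have transcendence degree at least
$$Hn\,M\,\frac{(M-1-n)(M-n)}2\ \ge\ \tfrac12\,H(L-2)\,M\,(M-L)^2 .$$
The network evaluates at most $2MDq$ activations. By Lemma 1, this degree is at most $8MDq$. ∎

The proof of (b) uses nothing about the wiring, so it bounds every program. Likewise, Lemma 3(i) with the windows $(1,t)$ shows that any program for all $M$ outputs of $\rho_{L-1}$ needs at least $\frac16H(L-1)(M-L)^2$ activations. For $L\le M/2$, the ordinary forward pass is thus optimal in this measure up to a constant.

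### 5.3 Almost All Weights

The hard examples are not exceptional. Fix $3\le L<M$ and $H$. Consider residual Transformers without normalization that have $L$ layers, $H$ heads, width $d\ge3H+5$, and SwiGLU feed-forward blocks (Shazeer, 2020) with biases and at least $2d$ hidden units. Write $\rho_\theta$ for the network with weight vector $\theta$.

**Theorem 3.** *For Lebesgue-almost every $\theta$, every trellis network computing $\rho_\theta$ on length $M$ satisfies $qD\ge\frac13H(L-1)(M-L)$, and every trellis network computing its $M$-truncation satisfies $qD\ge\frac1{16}H(L-2)(M-L)^2$.*

*Proof of Theorem 3.* Since $\mathrm{swish}(v)-\mathrm{swish}(-v)=v$, two gated units compute the product of two affine forms. A layer of Definition 1 needs at most $2H+1$ such products, including those that clear the channels used by the heads. So the family contains $\rho_{L-1}$ and $\rho^+_{L-2}$. Its outputs are jointly analytic in $\theta$ and $x$.

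For the first bound, take $\mathcal B=\{\beta_M\}$ and apply Lemma 3(i) to the window $(1,M)$. For the second, take $\mathcal B$ as in Theorem 2. In each case we obtain a weight vector $\theta^*$ and a list of output derivatives, of the required length, that is algebraically independent over $\mathcal K_{\mathcal B}$ at $\theta^*$. We show that the same list is independent for almost every $\theta$, on every box.

Write $x=(x',\beta)$, where $\beta$ collects the variables in $\mathcal B$. Fix a degree bound, and let $f_1,\dots,f_m$ be the monomials up to that degree in $\beta$ and the listed derivatives. They are linearly dependent over the analytic functions of $x'$ exactly when
$$\Delta_\theta=\det\big[f_i(x',\beta^{(j)})\big]_{i,j\le m}$$
vanishes identically in $x',\beta^{(1)},\dots,\beta^{(m)}$. One direction is immediate. For the other, expand the smallest identically vanishing leading minor along its last column.

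Thus $\Delta_{\theta^*}$ is nonzero at some point. Its value at that point is analytic in $\theta$, so it vanishes only on a null set. Discard these null sets for all degree bounds. For every remaining $\theta$, each $\Delta_\theta$ is a nonzero analytic function and vanishes identically on no box. The list is therefore independent on every box.

Lemma 1 now applies, with at most $qD$ exceptional activations in the first case and $2MqD$ in the second. ∎

### 5.4 Depth and Causality

A *bidirectional* trellis network also lets its cell read $z_{t+1}^{(i-1)}$, which is zero beyond the end of the sequence. For finite state sets, whether this helps at linear depth is a form of the real-time versus linear-time problem for cellular automata (Smith, 1972; Choffrut and Čulík, 1984). We know of no unconditional answer in that setting. For real-valued networks, the lemmas above give one. For $r\ge1$, define
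$$\Phi_r(x)=\sum_{t_1<\dots<t_r<M}w_{t_1}\cdots w_{t_r}\exp\big(\beta_M\,k_{t_1}\cdots k_{t_r}\big).$$

**Theorem 4.** *Fix $r$ and a sufficiently large constant width. The least depth of a causal trellis network that outputs $\Phi_r$ at position $M$ is $\Theta(M^r)$. A bidirectional trellis network of constant width computes $\Phi_2$ in depth $O(M)$.*

*Proof of Theorem 4.* Each exponential in $\Phi_r$ is an $r$-th derivative of $\Phi_r$ in $w$. By (2) and Lemma 2, these exponentials are algebraically independent over $\mathcal K_{\{\beta_M\}}$. Only cells at position $M$ depend on $\beta_M$, so Lemma 1 gives $(r+1)qD\ge\binom{M-1}r$.

For the causal upper bound, use the steps of Theorem 1 and assign one tuple to each step. Two channels start at $1$, move to the right, and collect the products of $w$ and of $k$ over that tuple. Position $M$ adds the resulting term. The depth is $M+\binom{M-1}r$.

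In the bidirectional network, position $M$ recognizes itself because the counter to its right is zero. It sends $\beta_M$ leftward for $M$ layers. For the next $M$ layers, the pairs $(w_j,k_j)$ move rightward, and each position $t<M$ accumulates $\sum_{j<t}w_jw_te^{\beta_Mk_jk_t}$. Another $M$ layers add up these sums at position $M$. ∎

## 6 Finite Precision

Algebraic independence does not survive rounding. We therefore check separately that the two main phenomena, extra depth and the quadratic cost of truncation, also occur for approximate simulation. The first argument adapts Terrier's counting method.

**Proposition 5.** *For each $M\ge4$ there is a two-layer Transformer of constant width with the following property. Suppose a trellis network of depth $M+s$, with $s\ge0$, an arbitrary cell and $b\ge1$ bits per hidden vector, approximates it within $1/3$ on integer inputs of magnitude at most $M^2$. Then $4(s+3)b^2>M-3$.*

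*Proof.* Tokens $2,\dots,M-2$ each carry a bit, an address $c\in\{1,\dots,M-3\}$, and $c^2$. The other tokens have address and bit zero. In separate channels, the first token carries an integer $i$ and the last carries an integer $j$.

The first layer recovers $i$ by averaging. The second uses the bits as values, with logits $\ln(10M)\,(2c(i+j)-c^2)$. Its output is within $0.1$ of the bit at address $i+j$, so the trellis output determines that bit.

Put $\mu=2b$ and $\nu=\lfloor(M-3)/\mu\rfloor$. Let $i$ range over $1,\dots,\mu$ and $j$ over $0,\mu,\dots,(\nu-1)\mu$. Apart from $x_{M-1}$ and $x_M$, the top $s+2$ cells at position $M$ read one outside vector that is independent of $i$, and $s+2$ outside vectors that are independent of $j$.

Listing these vectors for all $j$ and all $i$, respectively, determines $\mu\nu$ arbitrary bits. Hence $\mu\nu\le\nu b+\mu(s+2)b$, which gives $\nu\le2(s+2)b$. Finally, $M-3<\mu(\nu+1)\le4(s+3)b^2$. ∎

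The second argument is conditional. The Strong Exponential Time Hypothesis implies that, for every $\delta>0$, no $O(n^{3-\delta})$-time algorithm decides whether three lists of $n$ vectors in $\{0,1\}^m$, with $m=\lceil\log^2n\rceil$, contain one vector each whose coordinatewise product is zero (Williams, 2005; Vassilevska Williams, 2018).

**Proposition 6.** *Under this hypothesis, there are three-layer Transformers of width $O(\log^2M)$ whose $M$-truncations cannot be approximated within $1/3$ in amortized time $O(M^{2-\delta})$ per token, for any $\delta>0$.*

*Proof.* Concatenate the three lists and $n$ blank tokens. Each token also carries its position and its list. Put $M=3n$ and $\Lambda=\ln(10Mm)$. Every window that starts in the first list contains the other two.

The first layer uses logits equal to $-\Lambda$ times the position. It retrieves the first vector of the window, rounds it with ReLUs, and multiplies it coordinatewise by the token's own vector. Call the result $Q$.

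The second layer gives a token with vector $v$ the value $v$ and the logit $-\Lambda\langle Q,v\rangle$. The logit is lowered by $\Lambda(m+1)$ outside the second list. Then $\langle Q,o\rangle$ is within $0.1$ of the minimum of $\langle Q,v\rangle$ over that list. Each token of the third list sets a flag if this minimum is zero.

The third layer uses the flags as values and $\Lambda$ times the flags as logits, and so computes their OR within $0.1$. The outputs on these $n$ windows decide the instance. ∎

## 7 Discussion

Trellis networks contain Transformers as well as recurrent and convolutional networks. In both the recurrent and the attention constructions, width $O(Ld)$ and depth linear in $M$ suffice. For attention, however, the part of the trellis above depth $M$ must be as large as the key–value cache, and restarting the model on every window makes the total size quadratic in $M$.

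The tight bounds are for exact real computation. At finite precision we have not proved the factor $L$, and our quadratic bound is conditional. The lower bounds are proportional to the number of heads, so they match the constructions in $d$ only when heads have bounded dimension. Two questions about truncation also remain: its cost for two-layer Transformers, and the least depth at widths well below $dM$.
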